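# Penalized likelihood versus log-Gaussian Cox processes in the critical dimension: atoms at the data and collapse onto the boundary

Claude

*Autonomous unpublished manuscript*

**Keywords:** Space–time point patterns; Roughness penalties; Log-Gaussian Cox processes; Gaussian multiplicative chaos; Finite elements

## Abstract

A roughness-penalized likelihood estimate is the posterior mode of a log-Gaussian Cox process. We show how mode and posterior separate when the penalty is critical, that is, when the associated prior is log-correlated. This covers Laplacian penalties in three spatial dimensions and time, or in the plane with time and a mark, and the planar gradient penalty. We work on products of Lipschitz polytopes, with Neumann conditions and a flat prior on the intercept. The data are interior points, held fixed with the smoothing parameters while quasi-uniform meshes are refined.

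Under penalized likelihood, a point observed $n_i$ times receives an intensity atom $(n_i-\delta)_+$, where $\delta$ measures the amount of smoothing. Under the posterior, these atoms are independent Gamma variables with shapes $(n_i-\sigma)_+$. We compute $\sigma>\delta$ for every $\delta$. It can depend on the angles of the domain, however far they are from the data. In an explicit range of parameters, all the remaining posterior mass moves to the boundary, which the penalized estimate never charges. The two estimates can thus become mutually singular.

## 1. Introduction

Two families of methods are widely used to recover the intensity of a point pattern. The first penalizes the likelihood by the roughness of the log-density (Good and Gaskins, 1971; Silverman, 1982; Gu and Qiu, 1993). The second puts a Gaussian prior on the log-intensity, which gives a log-Gaussian Cox process, or LGCP (Møller et al., 1998; Simpson et al., 2016). The first computes the posterior mode of the second (Leonard, 1978). In Gaussian regression such an identity settles the comparison, because mode and mean coincide (Kimeldorf and Wahba, 1970). For point patterns it does not.

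Begu et al. (2024) develop the penalized approach on complicated space–time domains, using finite elements in space and splines in time. They close by asking how it relates to LGCPs. They also propose extending it to three-dimensional domains, to marked patterns and to physics-informed penalties.

The simplest versions of these three extensions have something in common. Each lies exactly at the dimension where the penalty stops controlling point values. The classical reproducing-kernel theory no longer applies, and the prior becomes log-correlated. The same is true of the de Wijs prior, the continuum limit of the first-order intrinsic autoregression (Besag and Mondal, 2005). Every discretized problem is still well posed, so one must ask what the two methods compute on fine meshes.

Parts of this question have been studied in other fields. For the planar equation $-\Delta u+e^u=\mu$, Vázquez (1983) showed that atoms of $\mu$ cannot exceed $4\pi$, and that approximate solutions discard the excess; see also Brezis et al. (2007). That theory uses the maximum principle, which fourth-order penalties lack.

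The posterior, in turn, has the form of a Liouville field theory with insertions at the data. David et al. (2016) construct this theory on the sphere, for subcritical chaos and under the Seiberg bound, which in our notation reads $n_i<\delta+1/2$. David et al. (2017) treat equality. The regime beyond the bound is known in physics as a binding transition (Carpentier and Le Doussal, 2001; Cao et al., 2017). Baverez and Wong (2018) analyse merging insertions in the subcritical two-dimensional case. For $\delta<1/2$ the prior freezes, and for particular fields its weights are known to be Poisson–Dirichlet with parameter $\sqrt{2\delta}$ (Arguin and Zindy, 2014; Madaule et al., 2016). The values $\delta+1/2$ and $\sqrt{2\delta}$ that appear below are therefore not new as critical exponents.

Here we obtain the exact limiting law of the posterior atoms at the data. The result holds for all multiplicities and smoothing parameters, including the frozen phase, for finite element priors on polyhedral domains. We also show that Neumann boundaries create further phases, governed by a formula in the angles of the domain. We have not found either result in the literature. The corresponding statement for the mode extends Vázquez's threshold to these penalties. Together they give a quantitative answer, in the critical dimension, to the question of Begu et al. (2024).

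Section 2 sets up the two methods, Section 3 states the results, and Section 4 works out two examples. Section 5 lists what remains open. The proofs are in Appendices A–D.

## 2. Density and intensity estimation in the critical dimension

### 2.1. Domain and penalty

Let $X=X_1\times\dots\times X_J\subset\mathbb R^d$. Each factor is a compact interval, or a compact connected Lipschitz polygon or polyhedron, of dimension $d_j\le3$. Let $L_j\ge0$ be the Neumann Laplacian of $X_j$. For $m_j\in\{1,2\}$ and $\lambda_j>0$, set

$$R(g)=\sum_j\lambda_j\|L_j^{m_j/2}g\|_{L^2(X)}^2 .\tag{1}$$

The $j$th term penalizes the gradient if $m_j=1$ and the Laplacian if $m_j=2$. We assume throughout that the penalty is *critical*:

$$\sum_j\frac{d_j}{2m_j}=1.\tag{2}$$

For the planar space–time model of Begu et al. (2024) this sum is $3/4$, so our results concern its extensions. For a sample of size $n$, define

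$$\kappa=(2\pi)^{-d}\int_{\mathbb R^d}e^{-\sum_j\lambda_j|\xi_j|^{2m_j}}d\xi,\qquad \delta=\frac{2n}{\kappa}.$$

| Domain | Orders $m_j$ | $\delta$ |
|---|---|---|
| polyhedron × time | 2, 2 | $32\sqrt2\,\pi^2n\lambda_1^{3/4}\lambda_2^{1/4}$ |
| polygon × time × mark | 2, 2, 2 | $256\pi^{5/2}\Gamma(1/4)^{-2}n\lambda_1^{1/2}\lambda_2^{1/4}\lambda_3^{1/4}$ |
| polygon × time | 2, 1 | $32\pi n(\lambda_1\lambda_2)^{1/2}$ |
| polygon | 1 | $8\pi n\lambda_1$ |

The third row is the additive counterpart of a heat-equation penalty, and the fourth gives the de Wijs prior.

We measure separation by $\rho(x,y)=\max_j|x_j-y_j|_\infty^{2m_j}$. By (2), the box $B(x,r)=\{y:\rho(x,y)\le r\}$ has volume $2^dr$.

### 2.2. Discretization

Each factor is discretized in one of two ways.

- We use continuous piecewise linear elements on a shape-regular, quasi-uniform mesh of size $\varepsilon_j$, and replace $L_j$ by its Galerkin approximation. This is the matrix $R_0^{-1}R_1$ of Begu et al. (2024).
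- On an interval with $m_j=2$, we may instead use cubic splines with equispaced knots at distance $\varepsilon_j$ and zero derivative at both ends.

Let $V_\varepsilon$ be the tensor product space and $R_\varepsilon$ the resulting penalty, where $\varepsilon=\max_j\varepsilon_j^{2m_j}$. The mesh regularity constants stay fixed as $\varepsilon\to0$. No relation between the $\varepsilon_j$ is required. Integrals are evaluated exactly.

### 2.3. The two methods

The data are distinct points $z_1,\dots,z_I$ in the interior of $X$, with multiplicities $n_i\ge1$ and $n=\sum_in_i$. Put

$$\mathcal L_\varepsilon(g)=-\frac1n\sum_in_ig(z_i)+\int_Xe^g+R_\varepsilon(g),\qquad g\in V_\varepsilon.$$

This functional is strictly convex and coercive. Its minimizer $\hat g_\varepsilon$ gives the penalized likelihood density $\hat f_\varepsilon=e^{\hat g_\varepsilon}$, which has integral one.

The corresponding LGCP has intensity measure $\nu(dx)=ne^{g(x)}dx$ and prior proportional to $e^{-nR_\varepsilon(g)}dg$, which is flat in the intercept. Its posterior is

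$$\Pi_\varepsilon(dg)\propto e^{-n\mathcal L_\varepsilon(g)}\,dg .$$

We write $f=e^g/\int e^g$ for the random density, $f(A)=\int_Af$, and $\mathbb E_\Pi$ for posterior expectation. In all limits, the data and the $\lambda_j$ are fixed.

## 3. Theoretical properties

### 3.1. The geometric discount

A *face* of $X_j$ is its interior, or a relatively open facet, edge or vertex. A *stratum* $S=\prod_jS_j$ is a product of faces. Let $1/\beta_S$ be the fraction of a small Euclidean ball centred on $S$ that lies in $X$, and let

$$q_S=\sum_j\frac{\dim S_j}{2m_j}.$$

The interior has $\beta_S=q_S=1$, and every stratum has $\beta_S\ge1$. Define

$$\mathsf s(\beta,q)=\inf_{0<\theta\le1}\Big(\frac{\delta q}{\theta}+\frac{\beta\theta}2\Big)=\begin{cases}\delta q+\beta/2,&\beta\le2\delta q,\\ \sqrt{2\delta\beta q},&\beta>2\delta q,\end{cases}$$

$$\sigma_\circ=\mathsf s(1,1),\qquad\sigma_\partial=\max_{S\subset\partial X}\mathsf s(\beta_S,q_S),\qquad\sigma=\max(\sigma_\circ,\sigma_\partial).\tag{3}$$

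Note that $\sigma\ge\sigma_\circ>\delta$.

### 3.2. Atoms at the data

**Theorem 1.** *In the setting of Section 2, let $r_\varepsilon\to0$ with $r_\varepsilon\ge\varepsilon^u$ for some $u<1$. Put $B_i=B(z_i,r_\varepsilon)$ and $B_0=X\setminus\bigcup_iB_i$. As $\varepsilon\to0$:*

*(a) $n\int_{B_i}\hat f_\varepsilon\to(n_i-\delta)_+$ for $i=1,\dots,I$.*

*(b) Under $\Pi_\varepsilon$, the vector $(\nu(B_0),\dots,\nu(B_I))$ converges in law to independent Gamma variables with unit scale and shapes*

$$\alpha_i=(n_i-\sigma)_+\quad(1\le i\le I),\qquad\alpha_0=n-\sum_{i\ge1}\alpha_i .$$

*A variable of shape zero equals zero. In particular, $(f(B_0),\dots,f(B_I))$ converges to the Dirichlet law with these parameters.*

*Proof.* See Appendix C. □

The radii may decrease arbitrarily slowly. The theorem therefore identifies the atoms at the $z_i$ of every weak limit.

**Remark 1.** The posterior mean gives $z_i$ the probability $(n_i-\sigma)_+/n$. For $\sigma<1$, this and the Dirichlet law are those of a Pitman–Yor posterior with discount $\sigma$ and zero strength (Pitman, 1996). Theorem 1 also holds for $\sigma\ge1$, where no such process exists.

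**Remark 2.** The two discounts differ because a spike in one mesh cell competes with the mass of the rest of the field. For the mode, with the intercept removed, that mass is of order one. For a random field it grows like $\varepsilon^{-F}$, and we will find $\sigma=\delta(1+F)$.

### 3.3. Mass at the boundary

**Theorem 2.** *In the setting of Section 2:*

*(a) $\hat f_\varepsilon$ is bounded on a fixed neighbourhood of $\partial X$, uniformly in $\varepsilon$.*

*(b) If $\sigma_\partial>\sigma_\circ$, then $\mathbb E_\Pi f(A)\to0$ for every compact subset $A$ of the interior that contains no data point. All posterior mass outside the atoms of Theorem 1 thus moves to $\partial X$.*

*(c) If $\sigma_\partial<\sigma_\circ$, there are $c,C>0$ such that, for all small $r$,*

$$\limsup_{\varepsilon\to0}\mathbb E_\Pi f\big(\{x:\operatorname{dist}(x,\partial X)\le r\}\big)\le Cr^c .$$

*Proof.* See Appendix D. □

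**Corollary 1.** *Suppose in addition that $d\ge3$, the pattern has no ties, and $1/3\le\delta<2$. Then, on every admissible domain, the total variation distance between $\hat f_\varepsilon$ and the posterior mean density tends to one.*

*Proof.* Some factor has $m_j=2$, so some stratum has $(\beta_S,q_S)=(2,3/4)$. In the stated range, $\mathsf s(2,3/4)\ge1$ and $\mathsf s(2,3/4)>\sigma_\circ$. The posterior then has no atoms at the data, and all its mass moves to $\partial X$. Theorem 2(a) completes the proof. □

## 4. Applications to two models

### 4.1. The de Wijs prior on a polygon

The strata have $(\beta,q)=(1,1)$, $(2,1/2)$, or $q=0$. Hence, on every polygon,

$$\sigma=\begin{cases}\delta+1/2,&\delta\ge1/2,\\ \sqrt{2\delta},&\delta<1/2.\end{cases}$$

Without ties, the penalized estimate has atoms at the data exactly when $\delta<1$. The posterior has them exactly when $\delta<1/2$. For $\delta>1/2$, neither method puts mass on the boundary.

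### 4.2. Marked space–time patterns

Consider the second row of the table. Suppose the smallest interior angle of the polygon is $\omega\le\pi/2$, and put $b=2\pi/\omega$. That vertex contributes the strata $(b,1/2)$ and $(2b,1/4)$, which dominate those of the other vertices. The remaining boundary strata with $q>0$ are $(2,3/4)$, $(4,1/2)$ and $(8,1/4)$. Formula (3) gives

$$\sigma=\begin{cases}\sqrt{b\delta},&\delta\le\delta_*,\\ \delta+1/2,&\delta\ge\delta_*,\end{cases}\qquad\delta_*=\frac{b-1+\sqrt{b(b-2)}}2 .$$

The posterior collapses onto the boundary for $\delta<\delta_*$, and does not for $\delta>\delta_*$. For a rectangle, $\delta_*=3/2+\sqrt2$. As $\omega\to0$, $\delta_*\sim2\pi/\omega$.

Whatever the amount of smoothing, a sufficiently sharp inlet therefore sends the posterior of a tie-free pattern to the boundary. The atoms of the penalized estimate do not depend on the geometry at all.

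## 5. Discussion and open questions

In the critical dimension, the identity between penalized likelihood and the posterior mode can be misleading. The two methods discount observations differently, and only the Bayesian one is sensitive to remote corners. These are fine-mesh effects. On a fixed domain they require light smoothing or heavy ties, and they do not contradict consistency in regimes where $\delta\to\infty$.

We have not identified the limiting law of the mass away from the data. Theorem 2 leaves open the case $\sigma_\partial=\sigma_\circ$, which includes the frozen de Wijs prior. Curved surfaces, graded meshes, quadrature, proper priors on the intercept and hyperpriors on the $\lambda_j$ are not covered. Appendices B–D use the discretization only through Lemma 1, so they apply to any other scheme with that covariance estimate.

## Appendix A. Covariance of the discretized prior

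Throughout the appendices, put

$$N=\log\frac1\varepsilon,\qquad\ell(x,y)=\min\Big(N,\log_+\frac1{\rho(x,y)}\Big).$$

Constants may depend on the fixed model, on the data and on auxiliary parameters. They never depend on $\varepsilon$ or on the scales $s,t,T$.

Let $h$ be the centred Gaussian field on $\{v\in V_\varepsilon:\int v=0\}$ with density proportional to $e^{-nR_\varepsilon}$. Let $K_\varepsilon$ be its covariance.

Given $x\in X$ and $t\ge0$, consider in each factor the faces within distance $e^{-t/(2m_j)}$ of $x_j$. Among those of smallest dimension, take the nearest. The product of these faces is the *active stratum* $S(x,t)$.

**Lemma 1.** *Uniformly in $x,y\in X$ and in small $\varepsilon$,*

$$K_\varepsilon(x,y)=\frac1\delta\int_0^{\ell(x,y)}\beta_{S(x,t)}\,dt+O(1).$$

*In particular $-C\le K_\varepsilon\le C(1+\ell)$. Also $K_\varepsilon=\ell/\delta+O(1)$ when $x$ stays in a compact subset of the interior.*

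*Proof.* Let $A$ and $A_\varepsilon$ be the operators of the forms $R$ and $R_\varepsilon$. The kernels $w_s$ of $e^{-sA}$ and $w_s^\varepsilon$ of $e^{-sA_\varepsilon}$ are products over the factors, and

$$2nK_\varepsilon=\int_0^\infty(w^\varepsilon_s-|X|^{-1})\,ds .$$

In Steps 1–3 we fix a factor, write $L,m,\lambda,w_s$ for its own objects, and put $r=s^{1/(2m)}\le1$.

*Step 1: size and regularity.* There is $\gamma\in(0,1/2)$ such that, with $a=1/2+\gamma$,

$$\|u\|_{H^{1+a}}\le C\|(1+L)^{(1+a)/2}u\|_2 .$$

This is the Neumann shift theorem on Lipschitz polygons and polyhedra (Dauge, 1988, Section 23). If $|\Psi(\xi)|\le(1+\xi^2)^{-1}$, the scaled Sobolev inequality then shows that $u=\Psi(r\sqrt L)\phi$ satisfies

$$\|u\|_\infty+r^\gamma[u]_{C^\gamma}\le Cr^{-d_j/2}\|\phi\|_2 .$$

Suppose now that $|\Psi(\xi)|\le C(1+\xi^2)^{-2}$. By factorization, the kernel of $\Psi(r\sqrt L)$ is bounded by $Cr^{-d_j}$, with Hölder constant $Cr^{-d_j-\gamma}$. This applies to $w_s$, for which $\Psi(\xi)=e^{-\lambda\xi^{2m}}$.

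*Step 2: finite propagation.* We follow Cheeger et al. (1982). For $M\ge1$, write $\Psi=\Psi_1+\Psi_2$, where $\hat\Psi_1$ is supported in $[-M,M]$ and $|\Psi_2(\xi)|\le CM^{-1}(1+\xi^2)^{-2}$. The kernel of $\Psi_1(r\sqrt L)$ vanishes beyond distance $Mr$. Hence

$$|w_s(x,y)|\le Cr^{-d_j}\min(1,r/|x-y|).$$

Suppose the domain coincides with a cone of apex $x'$ within distance $2Mr$ of $x'$. Radial waves satisfy the Neumann condition on a cone. The kernel of $\Psi_1(r\sqrt L)$ at $(x',x')$ is therefore the Euclidean one divided by the solid-angle fraction.

Let $\mathrm d_k$ be the distance from $x$ to the union of faces of dimension at most $k$, with $\mathrm d_{-1}=\infty$. For $\mathrm d_k\le r<\mathrm d_{k-1}$, move $x$ to the nearest point $x'$ of a $k$-face $S_j$. Step 1 and the cone identity give

$$|r^{d_j}w_s(x,x)-\kappa_j\beta_{S_j}|\le C\Big\{\Big(\frac{\mathrm d_k}r\Big)^\gamma+\frac r{\min(1,\mathrm d_{k-1})}\Big\},\tag{A.1}$$

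where $\kappa_j$ is the factor's contribution to $\kappa=\prod_j\kappa_j$. When $r$ is comparable to $\min(1,\mathrm d_{k-1})$, this bound is trivial. The right side has bounded integral with respect to $dr/r$ over the stated range.

*Step 3: discretization error.* Put $p=1$ for finite elements and $p=2$ for splines. Let $H=L^p$, let $H_\varepsilon$ be its Galerkin approximation, and let $P$ be the $L^2$ projection. Take $|z|=\varrho^{-2p}\ge1$ with $|\arg z|\ge\pi/8$, and $\|\phi\|_2=1$. We claim that $u=(H-z)^{-1}\phi$ and $u_\varepsilon=(H_\varepsilon-z)^{-1}P\phi$ satisfy

$$\|u-u_\varepsilon\|_\infty\le C\varrho^{2p-d_j/2}(\varepsilon_j/\varrho)^\gamma.\tag{A.2}$$

The spectral theorem gives $\|u\|_2+\|u_\varepsilon\|_2\le C\varrho^{2p}$ and $\|u\|_{H^{p+a}}\le C\varrho^{p-a}$. If $\varrho<\varepsilon_j$, the Sobolev and inverse inequalities bound both functions by $C\varrho^{2p-d_j/2}$, which suffices.

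If $\varrho\ge\varepsilon_j$, use the norm $\|v\|_*=\|v\|_{H^p}+\varrho^{-p}\|v\|_2$. The form of $H-z$ is uniformly bounded and coercive in this norm. Let $\mathcal Iu$ be the nodal or spline interpolant. Céa's lemma and the interpolation estimates (Dupont and Scott, 1980) give

$$\|u_\varepsilon-\mathcal Iu\|_*\le C\varepsilon_j^a\varrho^{p-a},\qquad\|u-\mathcal Iu\|_\infty\le C\varepsilon_j^{p+a-d_j/2}\varrho^{p-a}.$$

Discrete functions satisfy

$$\|v\|_\infty\le C\varepsilon_j^{-d_j/6}\|v\|_6\le C\varepsilon_j^{-d_j/6}\varrho^{p-d_j/3}\|v\|_* .$$

Since $a-d_j/6\ge\gamma$ and $p\ge d_j/3$, (A.2) follows.

Integrate the resolvent difference against $\exp(-s\lambda z^{m/p}/2)$ along the boundary of $\{|z|\le r^{-2p}\}\cup\{|\arg z|\le\pi/8\}$. By (A.2),

$$\sup_x\|w_{s/2}(x,\cdot)-w^\varepsilon_{s/2}(x,\cdot)\|_2\le Cr^{-d_j/2}(\varepsilon_j/r)^\gamma .$$

The semigroup property gives $|w_s^\varepsilon-w_s|\le Cr^{-d_j}(\varepsilon_j/r)^\gamma$ for $r\ge\varepsilon_j$. The inverse inequality gives $|w^\varepsilon_s|\le C\varepsilon_j^{-d_j}$ for every $s$.

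*Step 4: the product.* Put $\gamma'=\gamma/4$ and $\rho=\rho(x,y)$. By (2), the full kernels satisfy, for $s\le1$,

$$\begin{aligned}|w_s^\varepsilon-w_s|&\le Cs^{-1}(\varepsilon/s)^{\gamma'}&&(s\ge\varepsilon),\\ |w_s(x,y)|&\le Cs^{-1}(s/\rho)^{\gamma'}&&(s\le\rho),\\ |w_s(x,y)-w_s(x,x)|&\le Cs^{-1}(\rho/s)^{\gamma'}&&(s\ge\rho).\end{aligned}$$

For $s\le\varepsilon$ we have $|w_s^\varepsilon|\le C\varepsilon^{-q}s^{q-1}$, where $q=d_j/(2m_j)$ for the factor that defines $\varepsilon$. Galerkin eigenvalues dominate the exact ones, so the range $s\ge1$ contributes $O(1)$. Consequently

$$2nK_\varepsilon(x,y)=\int_{e^{-\ell(x,y)}}^1w_s(x,x)\,ds+O(1).$$

Insert (A.1) for each factor and substitute $s=e^{-t}$. □

## Appendix B. Estimates for the total mass

For a positive random variable $Y$, write $\|Y\|_\theta=(\mathbb EY^\theta)^{1/\theta}$ and $\|Y\|_0=\exp\mathbb E\log Y$. Set

$$F_\circ=\sigma_\circ/\delta-1,\qquad F_\partial=\sigma_\partial/\delta-1,\qquad F=\sigma/\delta-1 .$$

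**Lemma 2** (Kahane, 1985). *Let $h_1,h_2$ be centred Gaussian fields with bounded, piecewise continuous paths. Suppose their covariances satisfy $K_1\le K_2+M$ everywhere and $|K_1-K_2|\le M$ on the diagonal. For a finite measure $\pi$ and $\theta\le1$,*

$$\Big\|\int e^{h_1}d\pi\Big\|_\theta\ge e^{-(1+|\theta|)M}\Big\|\int e^{h_2}d\pi\Big\|_\theta .$$

This is Kahane's convexity inequality, applied after adding an independent $N(0,M)$ constant to $h_2$.

We need a reference field, similar to that of Bramson and Zeitouni (2012). On $Q=B(0,1)$, let $h^T$ have covariance

$$\frac1\delta\int_0^T\prod_{l=1}^d\big(1-|x^l-y^l|e^{t/p_l}\big)_+dt=\frac1\delta\min\Big(T,\log_+\frac1{\rho(x,y)}\Big)+O(1).$$

Here $x^l$ is the $l$th scalar coordinate, and $p_l=2m_j$ if that coordinate belongs to $X_j$. Put $Y_T=\int_Qe^{h^T}$ and $\Lambda(T)=\mathbb E\log Y_T$.

**Lemma 3.** *There is $\theta_0\in(0,1]$ such that $\|Y_T\|_\theta\asymp e^{\Lambda(T)}$, uniformly in $T\ge0$, for each $\theta\le\theta_0$.*

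*Proof.* We adapt the argument of Dekking and Host (1991). Place in $Q$ a family of $M$ boxes of radius $c/M$, at mutual $\rho$-distance at least $c/M$. After rescaling, the covariance of $h^T$ on these boxes is within $C\log(2M)$ of that of $M$ independent copies of $h^T$. By Lemma 2, independent copies of $Y_T$ satisfy

$$\mathbb E\max_{k\le M}\log Y_T^{(k)}\le\Lambda(T)+C\log(2M).$$

Taking $M=2$ gives $\mathbb E|\log Y_T-\Lambda(T)|\le C$. For general $M$, Markov's inequality shows that the maximum exceeds $\Lambda(T)+C'\log(2M)$ with probability at most $1/2$. A single copy therefore exceeds this level with probability at most $1/M$. So the upper tail of $\log Y_T-\Lambda(T)$ is uniformly exponential.

For the lower tail we argue as Paouris and Valettas (2018). Since $\log Y_T$ is a convex function of the field, $x\mapsto\Phi^{-1}(\mathbb P(\log Y_T\le x))$ is concave (Ehrhard, 1983), where $\Phi$ is the standard normal distribution function. The probability is at most $1/4$ at $\Lambda(T)-4C$, and at least $3/4$ at $\Lambda(T)+4C$. Concavity gives a uniformly Gaussian lower tail. □

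**Lemma 4.** *(a) If $q_S>0$ and $O$ is a neighbourhood in $X$ of a point of $S$, then*

$$\liminf_{\varepsilon\to0}\frac1N\,\mathbb E\log\int_Oe^h\ge\frac{\mathsf s(\beta_S,q_S)}\delta-1 .$$

*(b) For every $\eta>0$ and all $0\le t\le T$,*

$$\Lambda(T)\ge\Lambda(T-t)+(F_\circ-\eta)t-C_\eta .$$

*Proof.* Fix a large $\tau$, and build a Cantor tree in a compact part of $S\cap O$. Each node has $\lfloor ce^{q_S\tau}\rfloor$ children. The descendants of a node of generation $k$ stay within $\rho$-distance $Ce^{-k\tau}$ of it. Descendants of two different children of that node are at distance at least $ce^{-(k+1)\tau}$.

Give the edges independent $N(0,\beta_S\tau/\delta)$ weights. Let $Z_k$ be the sum, over generation $k$, of the exponentiated path sums. If $W_1,W_2,\dots$ are positive, identically distributed and independent of $(\xi_l)$, concavity of the logarithm gives

$$\mathbb E\log\sum_le^{\xi_l}W_l\ge\mathbb E\log\sum_le^{\xi_l}+\mathbb E\log W_1.\tag{B.1}$$

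Thus $\mathbb E\log Z_k\ge k\,\mathbb E\log Z_1$. The free energy of the random energy model (Derrida, 1981; Bovier, 2006, Chapter 9) gives

$$\tau^{-1}\mathbb E\log Z_1\to\mathsf s(\beta_S,q_S)/\delta\qquad(\tau\to\infty).$$

For (a), stop at $k=\lfloor N/\tau\rfloor$. Attach to each leaf the part in $X$ of a box of radius $c'e^{-k\tau}$, with $c'$ small. By Lemma 1, on these boxes $K_\varepsilon$ is at most the tree covariance plus $O(\tau)$, and the variances agree up to $O(\tau)$. Lemma 2 yields

$$\mathbb E\log\int_Oe^h\ge k\,\mathbb E\log Z_1-k\tau-O(\tau).$$

Let $\varepsilon\to0$ and then $\tau\to\infty$.

For (b), build the tree in $Q$ with $\beta=q=1$, and stop at $t=k\tau$. On each leaf box, add an independent rescaled copy of $h^{T-t}$. Lemma 2 and (B.1) give

$$\Lambda(T)\ge k\,\mathbb E\log Z_1-t+\Lambda(T-t)-O(\tau).$$

Choose $\tau$ large. Other values of $t$ follow because Lemma 2 gives $|\Lambda(T)-\Lambda(T')|\le C|T-T'|$. □

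For integers $0\le t\le N$, let $X(t)$ be the set of $x$ for which $\max_{y\in\partial X}\ell(x,y)$ has integer part $t$.

**Lemma 5.** *For every $\eta>0$ and every sufficiently small $\theta>0$,*

$$\Big\|\int_{X(t)}e^h\Big\|_\theta\le C\exp\{(F_\partial+\eta)t+F_\circ(N-t)\}.$$

*Moreover, $\Lambda(T)\le F_\circ T+C$.*

*Proof.* Split $X(t)$ into $O((1+t)^C)$ pieces. On each piece we fix the sequence of active strata, and the integer parts of the times at which they change.

On one piece, up to bounded errors, $[0,N]$ divides into consecutive intervals of lengths $T_1,\dots,T_k$, with $k\le d+1$. Let $(\beta_a,q_a)$ be the parameters of the stratum on the $a$th interval. The $q_a$ are nondecreasing. The last interval corresponds to the interior and has length $N-t$, possibly zero. The others correspond to boundary strata.

Use nested grids whose cells have $\rho$-size comparable to $e^{-(T_1+\dots+T_a)}$ at level $a$. The piece lies within a constant multiple of that distance from the $a$th stratum. Hence a cell of level $a-1$ contains at most $Ce^{q_aT_a}$ cells of level $a$ that meet the piece.

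Give each such cell an independent $N(0,\beta_aT_a/\delta)$ variable, and sum these over the levels. By Lemma 1, the resulting field has covariance at most $K_\varepsilon+O(1)$, and the same variance up to $O(1)$. By Lemma 2 it suffices to bound its mass. That mass is at most $Ce^{-N}Z$, where $Z$ is the sum of the exponentials over the finest cells.

Let $\theta\le\theta_1\le\dots\le\theta_k\le1$. Apply $(\sum y_l)^{\theta_a}\le\sum y_l^{\theta_a}$ and Jensen's inequality at each level. This gives the usual bound for generalized random energy models:

$$\log\|Z\|_\theta\le\sum_aT_a\Big(\frac{q_a}{\theta_a}+\frac{\theta_a\beta_a}{2\delta}\Big)+C_\theta .$$

Replace $\beta_a$ by the larger number $\beta_a^*=\max_{a'\ge a}\beta_{a'}$, and choose

$$\theta_a=\max\Big\{\theta,\ \min\Big(1,\sqrt{2\delta q_a/\beta_a^*}\Big)\Big\}.$$

These exponents are nondecreasing. For small $\theta$, the last level contributes $(N-t)\sigma_\circ/\delta$.

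For $a<k$, we have $\beta^*_a=\beta_{a'}$ for some boundary level $a'\ge a$, and $q_a\le q_{a'}$. Hence $\mathsf s(\beta_a^*,q_a)\le\sigma_\partial$, and level $a$ contributes at most $T_a(\sigma_\partial/\delta+C\theta)$.

Sum the $\theta$th moments over the pieces. Their number is absorbed by $e^{\theta\eta t/2}$. The same argument with one level gives the bound on $\Lambda(T)$. □

## Appendix C. Proof of Theorem 1

Let $\mu$ be the measure with mass $n_i$ at $z_i$. Put $U=K_\varepsilon\mu$, where $K_\varepsilon\pi=\int K_\varepsilon(\cdot,y)\,\pi(dy)$. Write $v=g-|X|^{-1}\int g$ and $Y=\int e^v$. By Jensen's inequality, $Y\ge|X|$.

Integrating out the intercept shows two things. First, $\nu(X)$ is Gamma$(n)$ and independent of $v$. Second, the posterior law of $v$ is the law $\mathbb P_U$ of $h+U$, reweighted by $Y^{-n}$. Gaussian integration by parts gives

$$\bar v:=\mathbb E_\Pi v=K_\varepsilon(\mu-\bar\nu),\qquad\bar\nu:=\mathbb E_\Pi\nu=n\,\mathbb E_\Pi f(x)\,dx .\tag{C.1}$$

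By Lemma 1, $\bar v\le C$ outside any fixed neighbourhood of the data.

Hargé (2004) proved that a log-concave reweighting of a Gaussian law, once centred, is dominated in convex order by the centred Gaussian. Since $Y^{-n}$ is log-concave,

$$\mathbb E_\Pi\Psi(v)\le\mathbb E\Psi(\bar v+h)\qquad\text{for every convex }\Psi.\tag{C.2}$$

**Lemma 6.** *Fix $\eta>0$ and put $\Lambda^*=\Lambda(N)+(F-F_\circ-\eta)_+N$. For small $\varepsilon$, every Borel set $A$ and every $\theta\in(0,1]$,*

$$\mathbb E_\Pi f(A)\le C\Big(e^{-\Lambda^*}\Big\|\int_Ae^{\bar v+h}\Big\|_\theta\Big)^{\theta/2}.\tag{C.3}$$

*Proof.* We have $f(A)\le f(A)^{\theta/2}$, and $(\int_Ae^v)^\theta$ is convex in $v$. By the Cauchy–Schwarz inequality and (C.2), it suffices to prove

$$\mathbb E_\Pi Y^{-1}\le Ce^{-\Lambda^*}.$$

We first prove this with $\Lambda(N)$ in place of $\Lambda^*$. Take two concentric interior boxes $Q^-\Subset Q^+$ away from the data. The function $U$ is bounded on $Q^+$. Let $Y_{\rm out}=\int_{X\setminus Q^+}e^{h+U}$, and let $Y_N$ be independent of $h$.

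Covariances between $Q^-$ and $X\setminus Q^+$ are bounded. Dropping the mass of $Q^+\setminus Q^-$ and applying Lemma 2 gives

$$\mathbb E_UY^{-n-1}\le C\,\mathbb E(Y_N+Y_{\rm out})^{-n-1}.$$

Since $K_\varepsilon\ge-C$, making the field on $Q^+$ independent of the rest raises covariances by at most a constant. Lemma 2 therefore also gives

$$\mathbb E_UY^{-n}\ge c\,\mathbb E(Y_N+Y_{\rm out})^{-n}.$$

By Lemma 3, $\mathbb E(Y_N+y)^{-p}\asymp(e^{\Lambda(N)}+y)^{-p}$ for $p=n,n+1$, uniformly in $y\ge0$. Conditioning on $Y_{\rm out}$, we obtain

$$\mathbb E_\Pi Y^{-1}=\frac{\mathbb E_UY^{-n-1}}{\mathbb E_UY^{-n}}\le Ce^{-\Lambda(N)}.$$

It remains to treat $F-F_\circ>\eta$. A stratum attaining $\sigma$ has $q_S>0$. Choose $M$ of its points, with disjoint closed neighbourhoods $O_1,\dots,O_M$, and put

$$W=\frac1M\sum_k\log\int_{O_k}e^h .$$

Under $\mathbb P_U$ we have $\log Y\ge W-C$. Lemma 4(a) gives $\mathbb EW\ge(F-o(1))N$.

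The gradient of $W$ is an average of probability measures on the $O_k$. By Lemma 1, its squared Cameron–Martin norm is at most $CN/M+C_M$. Also, the density of the posterior with respect to $\mathbb P_U$ is at most $|X|^{-n}(\mathbb E_UY)^n\le e^{CN}$. Gaussian concentration now gives

$$\Pi_\varepsilon\{\log Y<(F-\eta/2)N\}\le\exp\Big\{CN-\frac{c\eta^2N^2}{N/M+C_M}\Big\}.$$

Choose $M$ large. Since $Y\ge|X|$, we get $\mathbb E_\Pi Y^{-1}\le Ce^{-(F-\eta/2)N}$. Finally, $\Lambda^*\le(F-\eta)N+C$ by Lemma 5. □

### Proof of part (b)

*Step 1: upper bound on the mean atom.* Fix $i\ge1$ and $b\in(\alpha_i,n_i)$. We show that, for small fixed $r$,

$$\limsup_{\varepsilon\to0}\bar\nu(B(z_i,r))\le b+Cr^c.\tag{C.4}$$

If $\bar\nu(B(z_i,r))>b$, choose $r_*<r$ with $\bar\nu(B(z_i,r_*))=b$. Let $A=B(z_i,r)\setminus B(z_i,r_*)$.

For $x\in A$ and $y\in B(z_i,r_*)$ we have $\rho(x,y)\le16\rho(x,z_i)$. Lemma 1 and (C.1) then give

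$$\bar v(x)\le\frac{n_i-b}\delta\,\ell(x,z_i)+C\qquad(x\in A).\tag{C.5}$$

Define $\eta>0$ by $(n_i-b)/\delta=1+F-4\eta$, and use this $\eta$ in Lemma 6. Lemma 4(b) gives

$$\Lambda(N-t)\le\Lambda^*-(F-2\eta)t+C\qquad(0\le t\le N).$$

On $B(z_i,e^{-t})$, the covariance of $h$ agrees up to $O(1)$ with that of a rescaled $h^{N-t}$ plus an independent $N(0,t/\delta)$ constant. By Lemmas 2 and 3, for $0<\theta\le\theta_0$,

$$\Big\|\int_{B(z_i,e^{-t})}e^h\Big\|_\theta\le C\exp\Big\{-t+\frac{\theta t}{2\delta}+\Lambda(N-t)\Big\}.$$

Let $A_t$ be the part of $A$ where $\lfloor\ell(\cdot,z_i)\rfloor=t$, and take $\theta\le\min(\theta_0,2\delta\eta)$. The last three displays give

$$\Big\|\int_{A_t}e^{\bar v+h}\Big\|_\theta\le Ce^{\Lambda^*-\eta t}.$$

Sum the $\theta$th moments over $t\ge\lfloor\log(1/r)\rfloor$ and apply (C.3). This yields $\bar\nu(A)\le Cr^c$, and proves (C.4). In particular,

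$$\limsup_{\varepsilon\to0}\bar\nu(B(z_i,r_\varepsilon))\le\alpha_i\qquad\text{whenever }r_\varepsilon\to0.\tag{C.6}$$

*Step 2: lower bound on the mean atom.* We have $\sum_{i\ge1}\alpha_i<n$. By (C.4), there is a fixed $r$ such that $X'=X\setminus\bigcup_iB(z_i,r)$ satisfies $\mathbb E_\Pi f(X')\ge c$ for small $\varepsilon$.

On $X'$ we have $\bar v\le C$. For any $\eta>0$, (C.2), Lemma 5 and Markov's inequality show that $\int_{X'}e^v\le e^{(F+\eta)N}$ with posterior probability tending to one. Since $Y=\int_{X'}e^v/f(X')$, it follows that

$$\log Y\le(F+\eta)N+C$$

with posterior probability bounded away from zero.

Let $\zeta$ be the average of $v$ over $B(z_i,\varepsilon)$. Jensen's inequality gives $\zeta\le\log Y+N+C$. By (C.2), its posterior variance is at most $CN$. Chebyshev's inequality therefore gives

$$\mathbb E_\Pi\zeta\le(1+F)N+o(N).$$

On the other hand, (C.1) and Lemma 1 give

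$$\mathbb E_\Pi\zeta=\frac N\delta\Big\{n_i-\int_0^1\bar\nu(B(z_i,\varepsilon^u))\,du\Big\}+O(1).\tag{C.7}$$

Hence the integral has lower limit at least $n_i-\sigma$. Its integrand is bounded and nonincreasing in $u$. By (C.6), the integrand has upper limit at most $\alpha_i$ for each $u>0$. It must therefore converge to $\alpha_i$ for every $u\in(0,1)$. Together with (C.6), this shows that $\bar\nu(B_i)\to\alpha_i$.

*Step 3: the Gamma law.* Put

$$\phi_i=\frac\delta NK_\varepsilon(\cdot,z_i)=\frac{\ell(\cdot,z_i)}N+O(1/N).$$

The boxes around $z_i$ are nested, so Step 2 gives

$$\int|\phi_i-1_{B_i}|\,d\bar\nu\le\int_0^1\bar\nu\big(B(z_i,\varepsilon^u)\,\triangle\,B_i\big)\,du+o(1)\to0.\tag{C.8}$$

Let $\psi=t_0+\sum_it_i\phi_i\in V_\varepsilon$, with all $t_i>0$. For small $\varepsilon$, $\psi$ is nonnegative and uniformly bounded. Translation invariance of Lebesgue measure on $V_\varepsilon$ gives the exact identity

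$$\mathbb E_\Pi\exp\Big\{\int\psi\,d\mu-\int(e^\psi-1)\,d\nu-2nR_\varepsilon(g,\psi)-nR_\varepsilon(\psi)\Big\}=1,$$

where $R_\varepsilon(\cdot,\cdot)$ is the bilinear form of the penalty. Here $nR_\varepsilon(\psi)=O(1/N)$, and

$$2nR_\varepsilon(g,\psi)=\frac\delta N\sum_it_iv(z_i).$$

By (C.1), this last variable has mean $\int\psi\,d(\mu-\bar\nu)$. By (C.2), its centred version is sub-Gaussian with variance parameter $O(1/N)$. Consequently

$$\mathbb E_\Pi\exp\Big\{-\int(e^\psi-1)\,d\nu\Big\}-\exp\Big\{-\int\psi\,d\bar\nu\Big\}\to0 .$$

Set $s_0=e^{t_0}-1$ and $s_i=e^{t_0+t_i}-1$. Using (C.8), we obtain

$$\mathbb E_\Pi\exp\Big\{-\sum_{i=0}^Is_i\,\nu(B_i)\Big\}\to\prod_{i=0}^I(1+s_i)^{-\alpha_i}.$$

This holds on a nonempty open set of arguments. The vector is tight, and Laplace transforms are analytic. Part (b) follows. □

### Proof of part (a)

Let $\hat v$ be the mean-zero part of $\hat g_\varepsilon$, and put $\hat Y=\int e^{\hat v}\ge|X|$ and $\hat\nu=n\hat f_\varepsilon\,dx$. The first-order condition reads

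$$\hat v=K_\varepsilon(\mu-\hat\nu),\qquad\hat f_\varepsilon=e^{\hat v}/\hat Y.\tag{C.9}$$

Take $(n_i-\delta)_+<b<n_i$, and repeat the derivation of (C.5) with $\hat\nu$. On the corresponding set $A$,

$$\hat f_\varepsilon\le C\rho(\cdot,z_i)^{-(n_i-b)/\delta}.$$

The exponent $(n_i-b)/\delta$ is less than one, so $\hat\nu(A)\le Cr^c$. Thus (C.4) and (C.6) hold for $\hat\nu$, with $\delta$ in place of $\sigma$.

A positive amount of mass therefore stays away from the data, where $\hat v\le C$. This forces $\hat Y\le C$. By Jensen's inequality, the average of $\hat v$ over $B(z_i,\varepsilon)$ is at most $N+C$. Identity (C.7) holds for this average with $\hat\nu$ in place of $\bar\nu$. The end of Step 2 then gives $\hat\nu(B_i)\to(n_i-\delta)_+$. □

## Appendix D. Proof of Theorem 2

*(a)* By (C.9) and Lemma 1, $\hat v\le C$ away from the data. Since $\hat Y\ge|X|$, the claim follows.

*(b)* Choose $0<\eta<F-F_\circ$. On $A$ we have $\bar v\le C$. Cover $A$ by finitely many interior boxes. Lemmas 1–3 give

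$$\Big\|\int_Ae^{\bar v+h}\Big\|_{\theta_0}\le Ce^{\Lambda(N)}.$$

Since $\Lambda^*-\Lambda(N)=(F-F_\circ-\eta)N$, (C.3) gives $\mathbb E_\Pi f(A)\le C\varepsilon^c$.

*(c)* We first show that $\Lambda(N)\ge F_\circ N-C$.

If $d=2$, the stratum $(2,1/2)$ and the hypothesis force $\delta>1/2$. If $d\ge3$, the stratum $(2,3/4)$ forces $\delta>2$. In both cases $F_\circ=1/(2\delta)$, and $e^{-F_\circ T}Y_T$ can be realized as a positive martingale in $T$.

This martingale has a nonzero limit with positive probability. For $d\ge3$ it is bounded in $L^2$, because $\rho^{-1/\delta}$ is integrable. For $d=2$ the covariance is $(2/\delta)\log(1/|x-y|)+O(1)$, truncated at depth $T$. Kahane's (1985) nondegeneracy condition $2/\delta<4$ then applies. The tightness in Lemma 3 now gives $\Lambda(N)\ge F_\circ N-C$.

Choose $0<\eta<F_\circ-F_\partial$. The $r$-neighbourhood $A$ of the boundary is covered by the sets $X(t)$ with $t\ge c\log(1/r)$, and $\bar v\le C$ there. Summing the $\theta$th moments in Lemma 5 gives

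$$\Big\|\int_Ae^{\bar v+h}\Big\|_\theta\le Cr^ce^{F_\circ N}\le Cr^ce^{\Lambda(N)}.$$

Inequality (C.3) completes the proof. □
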